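# COUNTING TERM PARTITIONS, SAMPLING GENERALIZATIONS, AND INVERSE RESOLUTION

Claude

*Autonomous unpublished manuscript*

## Abstract

The term partitions of a clause, read as a sequence of literals, represent its generalizations. We ask how many there are, and whether one can be drawn uniformly at random. We express their number as a moment of Poisson variables, and we show that it is log-supermodular in the literals. It can be computed in polynomial time if all function symbols have arity at most one. If one symbol of larger arity is allowed the problem is #P-complete, even with a single constant and no variables. Nevertheless, uniform sampling and approximate counting take polynomial time when two quantities are bounded: the number of distinct variables and constants, and the length of chains of unary symbols above a symbol of larger arity. With unboundedly many variables, approximation is as hard as for independent sets in bipartite graphs (#BIS), and it is equivalent to #BIS when no compound term occurs twice. Finally, we show that if absorption may not introduce variables that occur only in the new literal, then counting its results is NP-hard even within an exponential factor.

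**Keywords** Inverse resolution, term partition, Bell number, counting complexity, uniform sampling.

## 1. Introduction

Nienhuys-Cheng and Flach (1991) repaired the absorption operator of Muggleton and Buntine (1988) by means of term partitions. Given a clause $C$ and a positive literal $C_1$, their algorithm chooses a substitution $\theta_1$, an admissible set of term occurrences in $C\vee{\sim}C_1\theta_1$, and a partition of this set. Each block then becomes a variable. Once $\theta_1$ is fixed, the search space is the finite set of term partitions of one clause. Some examples show what this set looks like.

(*i*) The atom $P(a,\dots,a)$ with $n$ arguments has $B_{n+1}$ term partitions, where $B_j$ is the Bell number, the number of partitions of a set of $j$ elements. Term partitions thus give every clause a Bell number of its own.

(*ii*) The atom $P(f(a),f(b))$ has 9 term partitions and $P(f(a),f(a))$ has 11. The atom $P(f(g(h(x),y)),g(h(x),y),k(a,h(x)))$, which Nienhuys-Cheng and Flach use as an example, has 157. Nested occurrences exclude each other while equal occurrences can be joined, and the two effects interact.

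(*iii*) In the atom of (*i*), a uniformly chosen admissible set leaves $n/2$ constants in place on average. A uniformly chosen term partition leaves $nB_n/B_{n+1}$, which is about $\ln n$. Making each choice of the algorithm at random is therefore very different from choosing its result at random.

This leads to two questions:

- How many term partitions does a given clause have, and how hard is it to find this number?
- Can the non-deterministic algorithm be replaced by an efficient one which gives every result the same probability?

In section 2 we derive a formula for the number of term partitions, and a correlation inequality. In section 3 we determine, for every set of function symbols, whether exact counting is polynomial or #P-complete.

In section 4 we give a uniform sampler. It is polynomial if there are boundedly many distinct variables and constants, and if unary chains above symbols of larger arity have bounded length. This class contains all the #P-hard instances of section 3. We then show that dropping the first bound makes approximation #BIS-hard.

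In section 5 we return to absorption. There the condition W of Nienhuys-Cheng and Flach makes approximate counting NP-hard.

## 2. The number of term partitions

A term is *simple* if it is a variable or a constant, and *compound* otherwise. Constants are function symbols of arity 0. A clause is a sequence of literals, so every term occurrence has a position. We do not identify clauses which differ in the order or repetition of literals. The *size* $n$ of a clause is its number of term occurrences.

### 2.1 A formula of Dobiński type

We recall the central notion of (Nienhuys-Cheng & Flach, 1991).

**Definition.** A set $T$ of term occurrences of $C$ is *admissible* if no member lies inside another, and every variable occurrence of $C$ is a member or lies inside one. A *term partition* is an admissible set divided into blocks, each consisting of occurrences of a single term. We write $G(C)$ for the number of term partitions of $C$.

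Replacing each block by a variable of its own gives a clause of which $C$ is an instance. Up to renaming, every such clause comes from exactly one term partition. So $G(C)$ is also the number of generalizations of $C$.

Predicates and signs play no role here, and only the list of arguments of the literals matters. We therefore also write $G(S)$ for a list $S$ of terms. The empty list has $G=1$.

If an admissible set contains $j_s$ occurrences of each term $s$, it carries $\prod_s B_{j_s}$ term partitions. Dobiński's formula says that $B_j=\mathrm E\,N^j$, where $N$ is a Poisson variable of mean 1 (see Rota, 1964). We take independent copies $N_s$ of $N$, one for each *term* $s$, and define

$$Y_x=N_x \quad\text{for a variable } x,\qquad Y_{f(t_1,\dots,t_k)}=N_{f(t_1,\dots,t_k)}+Y_{t_1}\cdots Y_{t_k}.$$

In particular $Y_a=N_a+1$ for a constant $a$.

**Theorem 1.** $G(t_1,\dots,t_m)=\mathrm E\,[Y_{t_1}\cdots Y_{t_m}]$.

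**Proof.** The only admissible set of a variable is the variable itself. An admissible set of $f(t_1,\dots,t_k)$ is either the whole term or a union of admissible sets of the arguments. By induction, $Y_{t_1}\cdots Y_{t_m}$ is the sum of the monomials $\prod_s N_s^{j_s}$ over all admissible sets of the list. By independence, such a monomial has expectation $\prod_s B_{j_s}$. ∎

For example, $Y_{f(a)}$ is 1 plus a Poisson variable of mean 2. Its second moment is 11, as in (*ii*).

### 2.2 A correlation inequality

Appending literals $E$ to a clause $C$ multiplies the number of term partitions by some factor. We show that this factor can only grow when $C$ is extended. The clauses below may share variables.

We use two known results. First, the sequence $b_j=B_j/j!$ is log-concave (Bender & Canfield, 1996). Second, let $\varphi_1,\dots,\varphi_4$ be non-negative functions on a finite chain such that
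$$\varphi_1(e)\varphi_2(e')\le\varphi_3(\max(e,e'))\,\varphi_4(\min(e,e'))\quad\text{for all } e,e'.$$
Then $\sum\varphi_1\sum\varphi_2\le\sum\varphi_3\sum\varphi_4$ (Ahlswede & Daykin, 1978).

**Theorem 2.** For all clauses $C,D,E$,
$$G(C\vee D)\,G(C\vee E)\le G(C\vee D\vee E)\,G(C).$$

**Proof.** Let $\mathcal T$ be a finite set of terms closed under subterms. For $v\in\mathbb N^{\mathcal T}$ put $\Phi(v)=\mathrm E\prod_t Y_t^{v_t}$, which is positive. We prove by induction on $|\mathcal T|$ that
$$\Phi(v+\alpha)\Phi(v+\beta)\le\Phi(v+\alpha+\beta)\Phi(v)\qquad(\alpha,\beta\in\mathbb N^{\mathcal T}).$$
By telescoping it suffices to treat unit vectors $\alpha,\beta$. The case $\alpha=\beta$ is the Cauchy–Schwarz inequality, so let $\alpha\ne\beta$.

Choose $s\in\mathcal T$ which is not a proper subterm of any member. We may assume $\beta_s=0$. Put $m=v_s$ and $m'=m+\alpha_s$. Let $\Psi$ be the function belonging to $\mathcal T\setminus\{s\}$, and write $\bar v,\bar\alpha,\bar\beta$ for the restrictions to this set.

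If $s$ is a variable, then $\Phi(v)=B_m\Psi(\bar v)$ and the claim follows from the induction hypothesis. Otherwise let the vector $d$ count the arguments of $s$. Expanding $Y_s^m$ gives
$$\Phi(v)=\sum_e\kappa(m,e)\,\Psi(\bar v+ed),\qquad \kappa(m,e)=\binom me B_{m-e}=\frac{m!}{e!}\,b_{m-e},$$
where $\kappa(m,e)=0$ for $e>m$. On the chain $0\le e\le m'$ define

$$\begin{aligned}\varphi_1(e)&=\kappa(m',e)\Psi(\bar v+\bar\alpha+ed),&\varphi_2(e)&=\kappa(m,e)\Psi(\bar v+\bar\beta+ed),\\ \varphi_3(e)&=\kappa(m',e)\Psi(\bar v+\bar\alpha+\bar\beta+ed),&\varphi_4(e)&=\kappa(m,e)\Psi(\bar v+ed).\end{aligned}$$

We check the condition of Ahlswede and Daykin for the two kinds of factor separately. For the factors $\Psi$ it is the induction hypothesis at the point $\bar v+\min(e,e')d$. For the factors $\kappa$ it is an equality, unless $m'=m+1$ and $e<e'$. In that case it is trivial if $e'>m$, and otherwise it reads
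$$b_{m-e+1}\,b_{m-e'}\le b_{m-e'+1}\,b_{m-e}.$$
This follows from log-concavity. Summing gives the claim. ∎

## 3. Exact counting

### 3.1 Monadic terms

A term is *monadic* if all its function symbols have arity at most one. We prove a little more than is needed for counting, for use in section 4. Here and below, running times of randomized algorithms are expected times.

**Theorem 3.** Let $t_1,\dots,t_m$ be monadic. Given non-negative integers $z_1,\dots,z_m$, and non-negative integers $j_s$ for their subterms $s$, all in unary, we can compute
$$\mathrm E\Big[\prod_i(Y_{t_i}+z_i)\prod_sN_s^{j_s}\Big]$$
in polynomial time. In particular, we can compute $G(t_1,\dots,t_m)$ and generate a uniformly random term partition in polynomial time.

**Proof.** Let $\mathcal T$ be the set of subterms. Going from larger terms to smaller ones, define polynomials
$$H_s(y)=\prod_{i:\,t_i=s}(y+z_i)\prod_{q:\,q(s)\in\mathcal T}H^*_{q(s)}(y),\qquad H^*_s(y)=\mathrm E\,[N^{j_s}H_s(y+N)].$$

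For different unary symbols $q$, the sets of terms containing $q(s)$ are disjoint. The factors belonging to such a set depend on the remaining Poisson variables only through $Y_s$. Hence the required value is
$$\prod_xH_x^*(0)\prod_aH_a^*(1),$$
taken over the variables $x$ and constants $a$ in $\mathcal T$. The degrees are at most $m$. The coefficients are non-negative integers bounded by $(|\mathcal T|+1+\max z_i)^mB_{m+\sum j_s}$, so the computation is polynomial.

To sample, notice that $Y_{t_i}$ is the sum of the $N_s$ over the subterms $s$ of $t_i$, plus 1 if $t_i$ is ground. An admissible set is a choice of one summand for each $i$. We make these choices in turn. Their conditional probabilities are quotients of expectations of the above form. Then we partition the chosen occurrences of each term uniformly, using $B_{j+1}=\sum_i\binom jiB_i$. ∎

### 3.2 One symbol of larger arity

With a single constant all terms share their smallest subterms, so the $Y_t$ cannot be made independent directly. We separate them by interpolation, which allows us to give some of the $Y_t$ values they never actually take.

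**Theorem 4.** Let $f$ have arity at least 2, and let $a$ be a constant or a variable. Computing $G(C)$ is #P-complete under polynomial-time Turing reductions, even if all terms of $C$ are built from $f$ and $a$.

**Proof.** Membership in #P is clear. We reduce from counting the vertex covers of a graph, which is #P-complete (Provan & Ball, 1983). We may assume that the graph has no isolated vertices or isolated edges.

*Interpolation.* Put $p_1=a$ and $p_{i+1}=f(p_i,\dots,p_i)$ for $i=1,2,3$, and write $\mathbf Y=(Y_{p_1},\dots,Y_{p_4})$. Let $S$ be a list of terms, of size $D$. Expand $\prod_{t\in S}Y_t$ by the recursion, stopping at the terms $p_i$, and take the expectation over the $N_s$ with $s\notin\{p_1,\dots,p_4\}$. The result is $Q_S(\mathbf Y)$ for a polynomial $Q_S$ of degree at most $D$.

We can compute $Q_S$ with an oracle for $G$. For $\alpha,\beta\in\{0,\dots,D\}^4$, Theorem 1 shows that $\mathrm E[Q_S(\mathbf Y)\mathbf Y^\alpha]$ and $\mathrm E[\mathbf Y^{\alpha+\beta}]$ are values of $G$. These values give a linear system of polynomial size for the coefficients of $Q_S$.

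Its matrix $(\mathrm E[\mathbf Y^{\alpha+\beta}])$ is positive definite. Indeed, $\mathbf Y$ is the image of $(N_{p_1},\dots,N_{p_4})$ under a triangular polynomial bijection of $\mathbb R^4$. A polynomial which vanishes on all values of $\mathbf Y$ therefore vanishes identically. So the system has a unique solution.

*Products.* Write $t*u=f(t,u,p_1,\dots,p_1)$, and for $d\ge1$ put
$$\langle t_1,\dots,t_d\rangle=p_3*\big((\cdots((p_4*t_1)*t_2)\cdots)*t_d\big).$$
Different lists give different terms. Each term formed here by $*$ properly contains $p_4$, so it is none of the $p_i$.

Substitute $(1,-1,\xi,1/\xi)$ for $\mathbf Y$. Then $Y_{t*u}=N_{t*u}+Y_tY_u$. If the $Y_{t_i}$ are polynomials in $\xi$, it follows that
$$Y_{\langle t_1,\dots,t_d\rangle}=N_{\langle t_1,\dots,t_d\rangle}+Y_{t_1}\cdots Y_{t_d}+\xi\cdot(\text{a polynomial in }\xi).$$

*The graph.* Let the edges be $e_1,\dots,e_m$. Put $u_j=\langle p_2,\dots,p_2\rangle$, with $2j-1$ entries. For a vertex $v$ put $t_v=\langle u_{j_1},\dots,u_{j_d}\rangle$, where $e_{j_1},\dots,e_{j_d}$ are the edges at $v$. All these terms are distinct. Let $S$ list each of them once.

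Then $Q_S(1,-1,\xi,1/\xi)$ is a polynomial in $\xi$. Its constant term is
$$\mathrm E\Big[\prod_j(N_{u_j}-1)\prod_v\Big(N_{t_v}+\prod_{e_j\ni v}(N_{u_j}-1)\Big)\Big]=\sum_X\prod_j\mathrm E\,(N-1)^{1+|e_j\cap X|},$$
where $X$ ranges over the sets of vertices. The first three moments of $N-1$ are $0,1,1$. Hence this is the number of vertex covers. ∎

## 4. Approximate counting and sampling

### 4.1 Clauses with few simple terms

Consider $P(f(s(s(0)),f(0,s(0))))$, with $f$ binary. Its maximal monadic term occurrences are $s(s(0))$, $0$ and $s(0)$. Term partitions which stay inside these occurrences can be handled by Theorem 3. We shall show that the other term partitions are not much more numerous.

**Definition.** A *tip* of $C$ is a maximal monadic term occurrence, and $\Lambda$ is the set of tips. Let $c$ be the number of distinct simple terms in $C$. Let $h$ be the largest number such that $C$ contains a term $q_1(\cdots q_h(t)\cdots)$ with all $q_i$ unary and $t$ not monadic. We put $h=0$ if there is no such term, and we put $z=2(h+1)$.

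Thus lists and trees of numerals of any size have $h=0$. The instances of Theorem 4 have $c=1$ and $h=0$.

For $S\subseteq\Lambda$, let $G(S)$ refer to the list of terms at the tips in $S$. A non-monadic occurrence $o$ contains $\ell(o)\ge2$ tips. Among the occurrences above a given tip, $\ell$ increases strictly at every symbol of arity at least 2. So at most $h+1$ of them have the same value of $\ell$, and for each tip $l$,

$$\sum_{o\text{ non-monadic, with last tip }l}2^{2-\ell(o)}\le z.\tag{1}$$

Let $A$ be a set of non-monadic occurrences, none inside another. Divide the tips inside members of $A$ into the set $F_A$ of first tips, the set $R_A$ of last tips, and the remaining set $I_A$. Let $\Lambda_A$ be the set of tips outside the members of $A$. Suppose $A$ contains $j_s$ occurrences of each term $s$. Then the number of term partitions whose admissible set has non-monadic part $A$ is
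$$w(A)=G(\Lambda_A)\prod_sB_{j_s}.$$

**Lemma.**

1) $w(A)\le2^{\,c-|I_A|}\,G(\Lambda\setminus R_A)$.

2) For every positive integer $k$,
$$\sum_{R\subseteq\Lambda}k^{|R|}G(\Lambda\setminus R)=\mathrm E\prod_{l\in\Lambda}(Y_l+k)\le(n+k)^{ck}\,G(\Lambda).$$

**Proof.** 1) Equal terms have equal first tips. So every partition of $A$ into blocks of equal terms can be copied to $F_A$, which gives $G(F_A)\ge\prod_sB_{j_s}$. Taking unions of term partitions shows that $G(S\cup S')\ge G(S)G(S')$ for disjoint $S,S'$. Therefore $G(\Lambda_A\cup F_A)\ge w(A)$.

Now add the tips of $I_A$ one at a time. No step decreases $G$. A tip which is not a variable has at least two term partitions, so it at least doubles $G$. So does a variable which is already present as a tip, because it can either join the block of that tip or form a new block. At most $c$ steps are of neither kind. At the end we have reached $\Lambda\setminus R_A$.

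2) The equality follows from Theorem 1. A tip $l$ contains exactly one simple term $s$, and $N_s$ is a summand of $Y_l$. So $\prod_l(Y_l+k)$ arises from $\prod_lY_l$ by replacing $N_s$ with $N_s+k$ for each of the $c$ simple terms.

The polynomial $\prod_lY_l$ has non-negative coefficients and degree at most $n$. By independence, it suffices to show $\mathrm E(N+k)^j\le(n+k)^kB_j$ for $j\le n$. Shifting the index in the Poisson sum gives
$$\mathrm E(N+k)^j=\mathrm E\,[N(N-1)\cdots(N-k+1)\,N^j]\le B_{j+k}.$$
Finally $B_{i+1}\le(i+1)B_i$, since a new element joins one of at most $i$ blocks or forms its own. ∎

The first part says that a non-monadic occurrence can be charged to its last tip. The second part says that the total charge is small. Together they give a rejection sampler.

**Algorithm.** *One trial of a uniform sampler for term partitions.*

Input: a clause $C$.

Output: a term partition of $C$, or failure.

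1. Compute $K=\mathrm E\prod_{l\in\Lambda}(Y_l+z)$.
2. Choose $R\subseteq\Lambda$ with probability $z^{|R|}G(\Lambda\setminus R)/K$.
3. Independently for each $l\in R$, choose a non-monadic occurrence $o$ with last tip $l$, with probability $2^{2-\ell(o)}/z$. Fail with the remaining probability.
4. Let $A$ be the set of chosen occurrences. Fail if one lies inside another.
5. Continue with probability $w(A)\big/\big(2^{\,c-|I_A|}G(\Lambda\setminus R)\big)$, and fail otherwise.
6. Partition the occurrences of each term in $A$ uniformly. Choose a uniform term partition of $\Lambda_A$, and output the union.

**Theorem 5.** A uniformly random term partition of a clause of size $n$ can be generated in time $n^{O(c(h+1))}$. An estimate which is within a factor $1\pm\varepsilon$ of $G(C)$ with probability at least $3/4$ can be found in time $n^{O(c(h+1))}/\varepsilon^2$.

**Proof.** The probabilities in step 3 are legitimate by (1), and the one in step 5 by the lemma. Theorem 3 makes a trial polynomial. In step 2 we decide the tips in turn, each time replacing a factor $Y_l+z$ by either $Y_l$ or $z$.

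A given set $A$ can only arise from $R=R_A$. We have $|R_A|=|A|$ and $|I_A|=\sum_{o\in A}(\ell(o)-2)$. So step 5 is reached with $A$ with probability
$$2^{-|I_A|}\,G(\Lambda\setminus R_A)/K,$$
and step 6 with probability $w(A)/(2^cK)$. Step 6 is uniform on $w(A)$ term partitions. Hence every term partition is output with probability exactly $1/(2^cK)$.

Since $G(C)\ge w(\emptyset)=G(\Lambda)$, the lemma shows that a trial succeeds with probability
$$\frac{G(C)}{2^cK}\ge2^{-c}(n+z)^{-cz}.$$
Repeating until success gives the sampler. For the estimate, make $\lceil4\cdot2^c(n+z)^{cz}/\varepsilon^2\rceil$ trials and multiply the fraction of successes by $2^cK$. Chebyshev's inequality gives the stated accuracy. ∎

The lemma also tells us what a random generalization looks like.

**Theorem 6.** For every clause,
$$G(\Lambda)\le G(C)\le2^c(n+z)^{cz}\,G(\Lambda).$$
A uniformly random term partition contains on average at most $c+2cz\log_2(n+2z)$ non-monadic occurrences.

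**Proof.** By (1) and the lemma, for every positive integer $k$,
$$\sum_Ak^{|A|}w(A)\le2^c\sum_R(kz)^{|R|}G(\Lambda\setminus R)\le2^c(n+kz)^{ckz}\,G(\Lambda).$$
The case $k=1$ gives the first claim. The case $k=2$ bounds the average of $2^{|A|}$, and Jensen's inequality gives the second. ∎

If there are no unary symbols, then $G(\Lambda)=\prod_xB_{n_x}\prod_aB_{n_a+1}$, where $n_s$ is the number of occurrences of $s$. For fixed $c$, the shape of the terms then affects $G(C)$ by a polynomial factor only. Yet by Theorem 4 this factor is #P-hard to compute.

### 4.2 Clauses with many variables

The problem #BIS asks for the number of independent sets of a bipartite graph. No fully polynomial randomized approximation scheme is known for it. We compare problems by the approximation-preserving (AP) reductions of Dyer et al. (2004), and we use two facts.

- #BIS is AP-equivalent to counting the downsets of a partial order, and hence to counting the Boolean solutions of a set of implications $b\to b'$ (Dyer et al., 2004).
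- #BIS is AP-equivalent to its restriction to graphs of maximum degree 6 (Cai et al., 2016).

**Definition.** Let $f$ have arity at least 2. The *comb* on the variables $x_1,\dots,x_d$ is $f(x_1,f(x_2,\dots f(x_d,y)\dots))$. Here $y$ and any further arguments of $f$ are new variables, used only once.

A comb has $d+1$ admissible sets, which we call its *states*. State $j$ contains $x_1,\dots,x_j$ but not $x_{j+1},\dots,x_d$, and we say that it *exposes* $x_1,\dots,x_j$. In a list of combs no compound term occurs twice. So a choice of states carries $\prod_xB_{j_x}$ term partitions, where $j_x$ counts the exposed occurrences of $x$.

**Theorem 7.** For clauses in which no compound term occurs twice, computing $G$ is AP-equivalent to #BIS. Hardness holds already for terms built from variables and any one function symbol of arity at least 2, so with $h=0$.

**Proof.** *Hardness.* Take a bipartite graph with sides $V_0,V_1$, with $\nu$ vertices and $m$ edges, and with degrees $d_v\le6$. An isolated vertex only doubles the count, so we assume there are none. Given $0<\varepsilon<1$, let $r$ be least with $2^r\ge10\nu/\varepsilon$, and put $M=6r2^r$. Put $k_v=M2^{rd_v}$ for $v\in V_0$ and $k_v=M$ for $v\in V_1$.

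Give each edge $r$ variables of its own. Let $t_v$ be the comb on $k_v-1$ new variables, followed by the $rd_v$ variables of the edges at $v$, followed by $M-1$ new variables. The list $S$ of all $t_v$ has size polynomial in $\nu/\varepsilon$.

Of the states of $t_v$, there are $k_v$ which expose no edge variable. We merge these into one state, called *off*. There are $M$ which expose all its edge variables, and we merge these into a state called *on*. The others, fewer than $6r$, are *partial*. Each edge variable exposed at both ends contributes a factor $B_2=2$.

Consequently $G(S)/(M^\nu2^{rm})$ is a sum, over all choices of states, of products of the following vertex weights.

- A vertex of $V_1$ has weight 1 if it is on or off, and $1/M$ if it is partial.
- A vertex of $V_0$ has weight 1 if it is off, $2^{-i}$ if it is on, and $2^{-i}/M$ if it is partial. Here $i$ is the number of its edge variables which are not exposed at both ends.

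Call a choice *regular* if no vertex is partial and every vertex of $V_0$ which is on has all its neighbours on. Regular choices have weight 1. They correspond bijectively to the independent sets: take the vertices which are on in $V_0$ and off in $V_1$.

Any choice can be made regular. Switch on the partial vertices of $V_1$, and switch off the vertices of $V_0$ which are partial or have a neighbour that is off. A vertex which changes was either partial, or on with weight at most $2^{-r}$. So the choices leading to one regular choice have total weight at most
$$(1+6r/M+2^{-r})^\nu\le e^{\varepsilon/5}.$$
Thus $G(S)/(M^\nu2^{rm})$ is within a factor $e^{\varepsilon/5}$ of the number of independent sets. This gives an AP-reduction.

*The converse.* Suppose no compound term occurs twice. The product in Theorem 1 has degree at most one in $N_s$ for each compound $s$, so we may replace these $N_s$ by 1. This gives
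$$G(C)=\sum_D\mathrm E\prod_{o\text{ exposed by }D}Y_o.$$
Here $D$ ranges over the sets of compound occurrences which are closed under passing to an enclosing occurrence. A simple occurrence $o$ is *exposed* by $D$ if it is an argument of a literal or of a member of $D$, and $Y_o$ means $Y_s$ for the term $s$ at $o$.

Choose $J$, polynomial in $n$ and $\log(1/\varepsilon)$, such that $\sum_{i>J}(i+1)^n/i!\le\varepsilon/(10n)$. The expectation factors over the $c$ simple terms, and each factor is at least 1. Restricting the sums to $N_s\le J$ therefore loses at most a fraction $\varepsilon/10$.

The restricted sum, multiplied by $(e\cdot J!)^c$, is the number of ways to choose:

- a set $D$ as above;
- for each simple term $s$, an integer $N_s\in\{0,\dots,J\}$;
- for each occurrence $o$ of a simple term $s$, an integer $\lambda_o$ with $0\le\lambda_o\le Y_s$, which is positive exactly when $o$ is exposed;
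- for each simple term $s$ and each $i\in\{1,\dots,J\}$, an integer $\mu_{s,i}\in\{1,\dots,i\}$, which equals $i$ if $N_s\ge i$.

Indeed, the $\lambda_o$ contribute the product of the $Y_o$, and the $\mu_{s,i}$ contribute $\prod_sJ!/N_s!$.

Encode $D$ by its membership bits, and each integer $\lambda$ by the bits $[\lambda\ge i]$. Since $Y_s$ is $N_s$ or $N_s+1$, all conditions become implications between bits or fix the value of a bit. Fixed bits are removed by propagation. What remains is a set of implications of polynomial size. ∎

## 5. Absorption

For fixed $\theta_1$, the absorption algorithm of Nienhuys-Cheng and Flach has $G(C\vee{\sim}C_1\theta_1)$ results, up to renaming. Theorems 3 and 5, applied to this clause, give versions of the algorithm in which all results are equally likely. Since predicates and signs do not affect $G$, Theorems 4 and 7 apply to counting these results as well.

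### 5.1 Absorption under condition W

To compare the results of different substitutions $\theta_1$, Nienhuys-Cheng and Flach impose a condition W. It requires every block which meets ${\sim}C_1\theta_1$ to meet $C$ too. In the induced clause, the new literal then has no variables of its own. Let $G_W$ be the number of term partitions of $C\vee{\sim}C_1\theta_1$ which satisfy W.

Condition W demands that a variable be exposed in *at least one* of several places. Such a disjunction makes the problem NP-hard. We use the following consequence of (Berman & Karpinski, 1999). There is a constant $\delta>0$ for which the next problem is NP-hard: given a number $a$ and a graph with $\nu$ vertices, all of degree 1, 2 or 3, distinguish whether its independence number $\alpha$ satisfies $\alpha\ge a$ or $\alpha\le a-\delta\nu$.

**Theorem 8.** There is a constant $\gamma>1$ such that, given $C$, $C_1$ and $\theta_1$, it is NP-hard to approximate $G_W$ within a factor $\gamma^n$, where $n$ is the size of $C\vee{\sim}C_1\theta_1$. Unless NP = RP, no polynomial-time algorithm samples the term partitions satisfying W within total variation distance $1/2$ of uniform. Both statements hold for terms built from variables and one binary symbol, with no compound term occurring twice.

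**Proof.** Fix an integer $k$ with $k^\delta\ge128$. Give each edge $e$ of the graph a variable $x_e$. Let $t_v$ be the comb on $k-1$ new variables followed by the $x_e$ with $e\ni v$. It has $k$ *off* states, which expose no $x_e$, and at most three other states. Let $C$ have one literal with argument $t_v$ for each vertex $v$. Let
$$C_1\theta_1=Q(f(x_{e_1},f(x_{e_2},\dots f(x_{e_{m-1}},x_{e_m})\dots))),$$
where $\theta_1$ is a renaming. The size $n$ is $O(\nu)$.

No compound term of this literal occurs in $C$. So W forces its variable occurrences into the admissible set, and every $x_e$ must be exposed in $C$. Hence the vertices which are off form an independent set $I$. The occurrences of $x_e$ can be partitioned in accordance with W in one way if $x_e$ is exposed once in $C$, and in three ways if it is exposed twice.

There are at most $3\nu/2$ edges. Therefore each independent set $I$ comes from at least $k^{|I|}$ and at most $3^{\nu+3\nu/2}k^{|I|}$ term partitions. There are at most $2^\nu$ sets $I$, and $2\cdot3^{5/2}<32$. So the sets with $|I|\le a-\delta\nu$ contribute at most
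$$32^\nu k^{a-\delta\nu}\le4^{-\nu}k^a$$
to $G_W$.

It follows that $G_W\ge k^a$ if $\alpha\ge a$, and $G_W\le4^{-\nu}k^a$ if $\alpha\le a-\delta\nu$. This proves the first statement. In the first case, a sampler as described produces an independent set with $|I|>a-\delta\nu$ with probability at least $1/2-4^{-\nu}\ge1/4$. In the second case no such set exists. This proves the second statement. ∎

### 5.2 Related work

The lattice of generalizations of an atom is due to Plotkin (1970) and Reynolds (1970). Nienhuys-Cheng (1991) constructs minimal generalizations and suprema by means of term partitions. Tamaddoni-Nezhad and Muggleton (2009) use partitions of variable positions for the search space bounded by a bottom clause. The work surveyed by Cerna and Kutsia (2023) is concerned with least general common generalizations. We know of no earlier result on the complexity of counting or sampling all generalizations of a clause with function symbols.

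Two neighbouring problems have been studied. Hermann and Kolaitis (1995) count minimal matchers modulo an equational theory, so their terms are given and the substitution varies. Železný, Srinivasan and Page (2006) start searches from random clauses, obtained by selecting literals from a bottom clause.

Several of our tools come from elsewhere. For function-free clauses, Theorem 1 is Dobiński's formula, which Stam (1983) used to sample set partitions. Polynomial interpolation as a means of proving #P-hardness goes back to Valiant (1979). Estimating a count by rejection from a tractable upper bound is the method of Karp, Luby and Madras (1989). The hardness half of Theorem 7 imitates a ferromagnet with local fields, whose connection with #BIS was shown by Goldberg and Jerrum (2007).

## 6. Conclusions

The number of term partitions of a clause is a Poisson moment, and it is log-supermodular in the literals. Computing it is polynomial for monadic function symbols and #P-complete for every other set of function symbols. Uniform sampling and approximate counting are polynomial for bounded $c$ and $h$. Approximation is #BIS-hard for unbounded $c$, and it is then NP-hard if condition W is imposed.

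Two cases of the approximation problem remain open. We have reduced it to #BIS only for clauses in which no compound term occurs twice. We also do not know whether the bound on $h$ can be removed from Theorem 5 when $c$ is bounded.
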